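# Joint Power and Admission Control in the Plane: Inapproximability for Path-Loss Exponents Above Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study joint power and admission control when channel gains decay with distance as $d^{-\beta}$ and all links share one noise power and one signal to interference plus noise ratio (SINR) target. For every fixed $\beta>2$, we show that any interference channel with polynomially bounded normalized parameters can be simulated, to inverse polynomial accuracy, by a planar network of polynomial size. Two lower bounds follow. First, on $K$-link planar networks with a common power budget, the $\ell_0$ formulation of Liu, Dai, and Luo is NP-hard to approximate within a factor $\Omega(\log K)$. Second, the planar cognitive underlay problem with $n$ secondary links is NP-hard to approximate within $n^{1-\epsilon}$, either with a common budget or without budgets. For the underlay problem without budgets, the condition $\beta>2$ is sharp: in any metric space, we obtain a constant approximation ratio for each $\beta<2$ and a polylogarithmic ratio for $\beta=2$.

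**Index Terms**

Admission control, cognitive underlay network, hardness of approximation, path loss, power control.

## I. Introduction

When the links of a wireless network cannot all reach their SINR targets, some must be turned off, and the right choice depends on how the others adjust their powers. Liu, Dai, and Luo [1] expressed this problem as an $\ell_0$-minimization that counts the removed links, and proposed a linear programming deflation algorithm for it. They observed that the algorithm extends to cognitive underlay networks, where a set of primary links must remain supported. In their simulations the nodes lie in the plane, the gains are $d^{-4}$, and the algorithm is close to optimal.

This raises the question of whether a better relaxation or removal rule could be proved accurate on all such networks. The inapproximability argument in [1] does not answer it, because that argument prescribes the gains freely. A planar network has only $4K$ coordinates for its $K^2$ gains, and the triangle inequality restricts which links can conflict.

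In this paper, we show that power control removes this restriction. Links that keep their SINRs on target respond to interference by transmitting more power. Suitably placed, they carry interference from one chosen transmitter to one chosen receiver while disturbing the other receivers very little.

### A. Related Work

Gradual removal heuristics appear in [2]. Deflation based on linear programming was developed in [3] and [1], and a nonconvex variant in [4]. For arbitrary gains, a reduction from the maximum independent set problem shows that the number of supported links is hard to approximate [1], [3]. On these instances the removed links form a vertex cover, so their number can still be approximated within a factor of two.

For path-loss gains, Andrews and Dinitz [5] proved NP-hardness in the plane. Kesselheim [6] gave a constant-factor approximation for the number of supported links in the plane with $\beta>2$ and no power budgets. In [7], he extended it to all metric spaces, to individual targets of at least one, and to a common budget. These results have no primary links. Halldórsson and Mitra [8] considered $m$ primary links with fixed uniform powers. They obtained an $O(m)$ ratio, and a constant ratio when the optimum is large. We are not aware of an earlier superconstant lower bound for either of our two problems in the plane with a fixed path-loss exponent.

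### B. Our Contribution

Our main result, Theorem 1, embeds an arbitrary normalized channel in a planar network with any fixed $\beta>2$ and any fixed SINR target. It covers the values $\beta=4$ and $\gamma=2$ dB used in [1]. Theorem 2 derives an $\Omega(\log K)$ lower bound for the $\ell_0$ formulation with a common budget. It also derives an $n^{1-\epsilon}$ lower bound for the underlay problem, with a common budget or none. The latter is essentially optimal, since admitting a single secondary link achieves the ratio $n$.

Theorem 3 shows that, without budgets, the underlay problem has a constant ratio for $\beta<2$ and a polylogarithmic ratio for $\beta=2$. Faster signal decay therefore makes this problem harder to approximate.

The admission rule and power assignment in Theorem 3 are Kesselheim's [7], and our counting argument is in the spirit of [9]. The new ingredient is Lemma 2, which shows that eliminating the primary links preserves a weak triangle inequality when $\beta\le2$. Its proof uses Nummelin's rank-one splitting [10], and the resulting factorization is analogous to Ancona's inequality for Green functions [11].

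### C. Notations

Vectors and matrices are in boldface, and inequalities between vectors hold entrywise. The all-ones vector is $\mathbf e$. For an index set $\mathcal S$, we write $\mathbf c_{\mathcal S}$ and $\mathbf F_{\mathcal S\mathcal S}$ for the corresponding subvector and principal submatrix. The notation $x\in(1\pm\delta)y$ means $(1-\delta)y\le x\le(1+\delta)y$. We identify the plane with $\mathbb C$.

## II. Problem Formulation

Link $k\in\{1,\dots,K\}$ has noise power $\eta_k>0$, target $\gamma_k>0$, and budget $p_k^{\max}$. The gain from transmitter $j$ to receiver $k$ is $g_{kj}$. A power vector $\mathbf p\ge\mathbf 0$ *supports* link $k$ if

$$g_{kk}p_k\ \ge\ \gamma_k\Big(\eta_k+\sum_{j\ne k}g_{kj}p_j\Big).$$

A set of links is *admissible* if some $\mathbf p$ within the budgets supports all its members.

For finite budgets, the normalization of [1] sets $q_k=p_k/p_k^{\max}$, $f_{kk}=0$, and

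$$c_k=\frac{\gamma_k\eta_k}{g_{kk}p_k^{\max}},\qquad f_{kj}=\frac{\gamma_kg_{kj}p_j^{\max}}{g_{kk}p_k^{\max}}\quad(j\neq k).$$

Link $k$ is supported exactly when $q_k\ge c_k+(\mathbf F\mathbf q)_k$. We call $(\mathbf F,\mathbf c)$ the *normalized channel*. With $\mathbf A=\mathbf I-\mathbf F$ and $0<\alpha<1/(\mathbf e^T\mathbf p^{\max})$, the $\ell_0$ formulation is

$$\min_{\mathbf 0\le\mathbf q\le\mathbf e}\ \|\mathbf A\mathbf q-\mathbf c\|_0+\alpha(\mathbf p^{\max})^T\mathbf q. \tag{1}$$

Let $r^*$ be the least number of links whose removal leaves an admissible set. By [1, Theorem 1], the optimal value of (1) lies in $[r^*,r^*+1)$.

An underlay network consists of an admissible set $\mathcal P$ of $m$ primary links and a set $\mathcal N=\{1,\dots,n\}$ of secondary links. As in [1], all powers are variable. The *underlay problem* is

$$\max_{\mathcal S\subseteq\mathcal N}\ |\mathcal S|\qquad\text{s.t.}\quad\mathcal P\cup\mathcal S\text{ is admissible}. \tag{2}$$

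In a *path-loss network*, transmitters $t_j$ and receivers $r_k$ lie in a metric space, all distances $d(t_j,r_k)$ are positive, and

$$g_{kj}=d(t_j,r_k)^{-\beta},\qquad\gamma_k=\gamma,\qquad\eta_k=\eta.$$

The network is *planar* if the space is the Euclidean plane. We take $\beta$ and $\gamma$ to be fixed positive algebraic numbers. In Section III and its appendices, constants and degrees of polynomials may depend on both.

## III. Lower Bounds for Planar Networks

Throughout this section, $\beta>2$.

### A. A Ring Amplifier

Let $\omega^y=e^{2\pi\mathrm iy/L}$. A *ring* of radius $R$ and offset $x\in(0,1)$ consists of $L$ links, with transmitters $R\omega^j$ and receivers $R\omega^{j+x}$ for $0\le j<L$. For a small $\lambda>0$, its *ports* are the points $(1+\lambda)R\omega^j$.

The next lemma says that a properly tuned ring adds up the powers transmitted at its ports and delivers $T$ times that sum to every port. When $\lambda$ is small, the ring does this using very little power.

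**Lemma 1:** Let $0<\delta\le1/10$, $0<\lambda\le1/2$, and $T\ge1$, and put $\kappa=16^\beta\lambda^{\beta-1}$. There are an integer $L\ge1/\lambda$ and a number $\xi\in(0,\delta/3]$, with $L$ and $1/\xi$ polynomially bounded in $T/(\delta\lambda)$, that have the following property. For each $R\in[1,2]$, one can find an offset $x$, bounded away from $0$ and $1$ by a constant, such that (a) and (b) hold for every target $\gamma'\in(1\pm\xi)\gamma$. Here $P$ is the total power transmitted at the ports, and finding $x$ takes time polynomial in $T/(\delta\lambda)$.

(a) If all ring links are supported, the ring causes interference at least $(1-\delta)TP$ at every port.

(b) For each $Y>0$ there are ring powers, depending only on $\gamma'$, $Y$, and the port powers, that support the ring whenever noise plus interference from outside the ring and its ports is at most $Y$ at each ring receiver. They sum to at most $2\kappa T(P+\kappa Y)$ and cause interference at most $(1+\delta)T(P+\kappa Y)$ at every port.

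The proof is in Appendix A.

### B. Simulating an Arbitrary Channel

**Theorem 1:** Let $(\mathbf F,\mathbf c)$ be a normalized channel on $\mathcal N=\{1,\dots,n\}$. Let $M\ge\max\{n,2\}$ be an integer such that all $c_k$ and all nonzero $f_{kj}$ lie in $[1/M,M]$. In time polynomial in $M$ and the input length, one can construct a planar path-loss network with exponent $\beta$, target $\gamma$, and $M^{O(1)}$ links, whose coordinates have $O(\log M)$ bits. It consists of *main links* $\mathcal N$ and *auxiliary links* $\mathcal X$, and has the following properties.

(a) Suppose that $\mathcal S\subseteq\mathcal N$ and $\mathbf q\in[0,1]^{\mathcal S}$ satisfy

$$\mathbf q\ge(1+1/M)(\mathbf c_{\mathcal S}+\mathbf F_{\mathcal S\mathcal S}\mathbf q). \tag{3}$$

Then $\mathcal X\cup\mathcal S$ is supported by a power vector with $\mathbf p_{\mathcal S}=\mathbf q$, $\mathbf p_{\mathcal N\setminus\mathcal S}=\mathbf 0$, and $\mathbf e^T\mathbf p_{\mathcal X}\le1/M$.

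(b) From any set $\mathcal Z$ of at most $M$ links, one can compute in polynomial time a set $\mathcal S\subseteq\mathcal N\setminus\mathcal Z$ with $|\mathcal N\setminus\mathcal S|\le|\mathcal Z|$ such that every $\mathbf p\ge\mathbf 0$ supporting all links outside $\mathcal Z$ satisfies

$$\mathbf p_{\mathcal S}\ge(1-1/M)(\mathbf c_{\mathcal S}+\mathbf F_{\mathcal S\mathcal S}\mathbf p_{\mathcal S}). \tag{4}$$

In particular, $\mathcal S=\mathcal N\setminus\mathcal Z$ when $\mathcal Z\subseteq\mathcal N$.

We describe the construction here and verify it in Appendix B. Each $k\in\mathcal N$ receives an *input ring* and an *output ring*. The $2n$ rings are concentric, lie in a thin annulus, and have gain $T=\Lambda\eta$ for a large $\Lambda$.

All other links are *bridges*, which have their receiver at a port of one ring and their transmitter at a port of another. A bridge is much longer than the annulus is wide, so it can join any two rings. Its length determines the power $\bar p$ that it needs against noise alone. We use the following bridges, where $N$ is a large integer.

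| Bridge | Receiver at | Transmitter at | Nominal $\bar p$ |
|---|---|---|---|
| Main link $k$ | input ring of $k$ | output ring of $k$ | $c_k$ |
| $N$ relays for each $(k,j)$ with $f_{kj}>0$ | output ring of $j$ | input ring of $k$ | $\bar p_{kj}=f_{kj}/(c_kN\Lambda^2)$ |

Up to small errors, main link $j$ makes its output ring produce interference $\Lambda\eta p_j$. The relays for $(k,j)$ respond with total power $f_{kj}p_j/(c_k\Lambda)$. The input ring of $k$ converts this into interference $\eta f_{kj}p_j/c_k$, which costs main link $k$ the additional power $f_{kj}p_j$. The relays are replicated so that removing a few of them has little effect.

### C. Consequences for Admission Control

The simulation shows that, in the presence of primary links, planarity places no restriction on the pattern of conflicts.

**Corollary 1:** Let $\mathcal E$ be a family of nonempty subsets of a finite nonempty set $\mathcal V$. There is a planar underlay network with common budget $1$, secondary links $\mathcal V$, and size polynomial in $|\mathcal V|+|\mathcal E|$, in which $\mathcal U\subseteq\mathcal V$ can be admitted if and only if $\mathcal U$ contains no member of $\mathcal E$.

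*Proof:* Apply Theorem 1 to a channel on $\mathcal V\cup\mathcal E$, with $n=|\mathcal V|+|\mathcal E|$ and $M=12n$. Take $\mathbf c=\mathbf e/2$, set $f_{Ev}=1/(|E|-1/2)$ for $v\in E\in\mathcal E$, and let all other entries of $\mathbf F$ be zero. Declare $\mathcal X\cup\mathcal E$ primary.

If $\mathcal U$ contains no member of $\mathcal E$, put $q_v=(1+1/M)/2$ on $\mathcal U$ and $q_E=1$ on $\mathcal E$. Then (3) holds on $\mathcal U\cup\mathcal E$, since its right-hand side at $E$ is at most $(1+1/M)^2(1-1/(4n))\le1$.

Conversely, if (4) holds on a set containing the link $E$ and all $v\in E$, then

$$p_E\ge(1-1/M)^2\big(1+1/(4n)\big)>1, \tag{5}$$

which exceeds the budget. ∎

We use two published hardness results. For every $\epsilon>0$, the maximum independent set of an $n$-vertex graph is NP-hard to approximate within $n^{1-\epsilon}$ [12]. For some constant $c_0>0$, a smallest subset of $\mathcal V$ meeting every member of $\mathcal E$ is NP-hard to approximate within $c_0\ln(|\mathcal V|+|\mathcal E|)$. This hitting set problem is the set cover problem of [13], [14].

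**Theorem 2:** Fix $\beta>2$ and $\gamma>0$, and consider planar path-loss networks.

(a) For every $\epsilon>0$, the underlay problem (2) is NP-hard to approximate within $n^{1-\epsilon}$. This holds with a common finite budget and also without budgets.

(b) There is a constant $c_1>0$ such that problem (1), with a common finite budget and no primary links, is NP-hard to approximate within $c_1\ln K$.

*Proof:* (a) Given a graph on $n\ge2$ vertices, let $\mathbf F$ be twice its adjacency matrix, $\mathbf c=\mathbf e/2$, and $M=n$. Apply Theorem 1 and put $\mathcal P=\mathcal X$.

If $\mathcal S$ is independent, then $\mathbf q=\mathbf e$ satisfies (3), so $\mathcal P\cup\mathcal S$ is supported with all powers at most $1$. This includes $\mathcal S=\emptyset$. If $\mathcal S$ contains an edge $\{j,k\}$, then (4) gives both $p_k>p_j$ and $p_j>p_k$. The feasible sets of (2) are therefore exactly the independent sets, for any budgets that are at least $1$.

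(b) Take the network of Corollary 1 with $\mathcal E\ne\emptyset$, and allow every link to be removed. Removing a hitting set leaves an admissible set, so $r^*$ is at most the minimum hitting set size $h^*\ge1$.

A $\rho$-approximate solution of (1) supports all links outside the set $\mathcal Z$ of nonzero residuals, and $|\mathcal Z|\le\rho(r^*+1)\le2\rho h^*$. If $|\mathcal Z|>M$, then $\mathcal V$ is a hitting set of size at most $|\mathcal Z|$. Otherwise, take $\mathcal S$ from Theorem 1(b). By (5), for each $E\in\mathcal E$, the set $(\mathcal V\cup\mathcal E)\setminus\mathcal S$ contains $E$ or an element of $E$. Replacing each such link $E$ by one of its elements gives a hitting set of size at most $|\mathcal Z|$.

We thus obtain a $2\rho$-approximation for the hitting set problem. Since $\ln K=O(\ln(|\mathcal V|+|\mathcal E|))$, the claim follows. ∎

Unless P = NP, these bounds apply to every polynomial-time deflation algorithm, whatever its relaxation, weights, removal rule, or postprocessing. For $\gamma\ge1$, part (a) also isolates the effect of the primary links, because a constant ratio is available without them [7].

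## IV. Path-Loss Exponents at Most Two

In this section, $0<\beta\le2$, the metric space is arbitrary, and there are no power budgets.

### A. Eliminating the Primary Links

Write $g(u,v)=d(u,v)^{-\beta}$ and $a_k=\gamma/((1+\gamma)g_{kk})$. Link $k$ is supported exactly when

$$p_k\ge a_k\Big(\eta+\sum_jg_{kj}p_j\Big), \tag{6}$$

where the sum includes $j=k$. Introduce a formal node $\star$, outside the metric space, with $d(\star,u)=d(u,\star)=1$ for every real node $u$. Let $x$ be a transmitter or $\star$, and let $y$ be a receiver or $\star$, not both $\star$. Define

$$G(x,y)=g(x,y)+\sum_{l\ge1}\ \sum_{k_1,\dots,k_l\in\mathcal P}g(x,r_{k_1})\,a_{k_1}\,g(t_{k_1},r_{k_2})\cdots a_{k_l}\,g(t_{k_l},y). \tag{7}$$

Since $\mathcal P$ is admissible and $\eta>0$, the matrix $(a_kg_{kj})_{k,j\in\mathcal P}$ has spectral radius below one. Hence (7) converges and can be evaluated by a matrix inversion.

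Fix the powers of a set $\mathcal S\subseteq\mathcal N$, and give the primary links their least supporting powers. Iterating (6) shows that the total received power at any receiver $y$, including noise, is

$$\eta G(\star,y)+\sum_{j\in\mathcal S}G(t_j,y)p_j. \tag{8}$$

A secondary link with $a_iG(t_i,r_i)\ge1$ can never be admitted, and we discard it. For the remaining secondary links, put

$$h_{ij}=\frac{G(t_j,r_i)}{G(t_j,\star)G(\star,r_i)},\qquad b_i=\frac{a_iG(t_i,\star)G(\star,r_i)}{1-a_iG(t_i,r_i)},\qquad z_i=\frac{G(t_i,\star)p_i}{\eta}. \tag{9}$$

By (6) and (8), the set $\mathcal P\cup\mathcal S$ is admissible if and only if some $\mathbf z\ge\mathbf 0$ satisfies

$$z_i\ge b_i\Big(1+\sum_{j\in\mathcal S\setminus\{i\}}h_{ij}z_j\Big),\qquad i\in\mathcal S. \tag{10}$$

Since $G(t_i,r_i)\ge g_{ii}$, we also have

$$b_ih_{ii}\ge\gamma_0:=\min\{\gamma,1\}. \tag{11}$$

### B. A Quadrilateral Inequality

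Define

$$J=\min\Big\{\frac8{2-\beta},\ 4\ln(8m+8)\Big\},\qquad D=100\Big(2+\frac1\gamma\Big)J^2,\qquad Q=(1+D)^3,$$

where the first term of the minimum is omitted for $\beta=2$.

**Lemma 2:** For all secondary links $i,j,i',j'$, not necessarily distinct,

$$h_{ij}\ge Q^{-1}\min\{h_{i'j},\ h_{i'j'},\ h_{ij'}\}. \tag{12}$$

Without primary links, (12) follows from the fact that one side of a quadrilateral is at most three times the longest of the other sides. Lemma 2 shows that the inequality survives, however close the primary network is to infeasibility. The proof is in Appendix C.

### C. A Gradual Admission Algorithm

We apply the rule of [7] to the reduced system (10).

> **Gradual Admission After Primary Elimination**
>
> **Step 1.** Elimination: Compute $b_i$ and $h_{ij}$ by (9), and number the remaining secondary links so that $b_1\le b_2\le\cdots$. Set $\tau=\min\{\gamma_0,1/(20Q)\}$ and $\mathcal S=\emptyset$.
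>
> **Step 2.** Admission control: For $j=1,2,\dots$, add $j$ to $\mathcal S$ if $\sum_{i\in\mathcal S}w_{ij}\le\tau$, where $w_{ij}=b_ih_{ij}+b_ih_{ji}+b_ib_jh_{ij}h_{ji}$.
>
> **Step 3.** Power control: For $i\in\mathcal S$ in decreasing order, set $z_i=2b_i\big(1+\sum_{k\in\mathcal S,\,k>i}h_{ik}z_k\big)$. Recover the secondary powers from (9), and give the primary links their least supporting powers.

**Theorem 3:** Consider a path-loss network in any metric space, with $0<\beta\le2$ and no power budgets. Given the gains, the algorithm uses $O(K^3)$ arithmetic operations and returns a feasible solution of (2) within a factor $O(J^{12})$ of the optimum. The implied constant depends only on $\gamma$. The ratio is thus constant for each $\beta<2$ and is $O(\log^{12}(m+2))$ for $\beta=2$.

The proof is in Appendix D.

Theorem 3 also shows that Theorem 1 cannot hold for $\beta\le2$. Suppose that the feasible sets of (2), without budgets, are the independent sets of the complete bipartite graph $K_{t,t}$. Run the algorithm on the first secondary link and its $t$ neighbors. It admits one link while the optimum is $t$, so $t=O(J^{12})$. For $\beta<2$, no number of primary links can therefore realize this graph once $t$ is large. For $\beta=2$, superpolynomially many are needed.

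## V. Conclusions

We have shown that, for $\beta>2$, power control lets a planar network simulate an arbitrary interference channel. Unless P = NP, this excludes a constant approximation ratio for the $\ell_0$ formulation with a common budget, and any ratio $n^{1-\epsilon}$ for the underlay problem. Without budgets, the underlay lower bound begins exactly above $\beta=2$.

These are worst-case results. The rings operate close to infeasibility, so our bounds are consistent with the good performance on random networks reported in [1]. The construction also does not cover the budgets used in those simulations, which are twice each link's interference-free power. We leave that case open, along with the case of binding budgets for $\beta\le2$.

## Appendix A: Proof of Lemma 1

The letter $C$ denotes positive constants that depend only on $\beta$ and $\gamma$. Put $\delta_1=\delta/5$. Let $L$ be the least odd integer above $(\delta\lambda)^{-C_0}$, where the constant $C_0\ge1$ is chosen below. Indices are taken modulo $L$, with $|j|\le(L-1)/2$.

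*Choice of the offset.* The gain from transmitter $k+j$ to receiver $k$ is

$$g_j=\big(2R\sin(\pi|j-x|/L)\big)^{-\beta}.$$

Let $u$ be the sum of the gains from the ring transmitters to a port. Let $v$ be the sum of the gains from a port to the ring receivers. By symmetry, neither depends on the port. Every ring node is at distance at least $\lambda$ from a port, and at least $\lambda L$ nodes of each kind are within distance $R(\lambda+2\pi\lambda)\le16\lambda$ of it. Hence

$$L/\kappa\le u,v\le L\lambda^{-\beta}. \tag{13}$$

Put $\varepsilon=1-\gamma\sum_{j\ne0}g_j/g_0$. The expression $\varepsilon LT-\gamma uv/g_0$ is continuous in $x$. It tends to $LT$ as $x\to0$ and to $-\infty$ as $x\to1$, so it has a zero. We may therefore fix an $x$ with

$$\frac{\gamma uv}{g_0\varepsilon L}\in(1\pm\delta_1)T. \tag{14}$$

Since $1/g_0\le(4\pi/L)^\beta$, relations (13) and (14) give

$$0<\varepsilon L\le C\lambda^{-2\beta}L^{2-\beta}. \tag{15}$$

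As $\beta>2$ and $\delta\lambda\le1/20$, a sufficiently large $C_0$ makes $\varepsilon L\ln L/\delta$ smaller than any prescribed constant. In particular, we may assume $\varepsilon\le1/4$.

*The ring has a drift.* On $[0,2\pi/3]$ we have $\theta/3\le\sin\theta\le\theta$. Thus $g_j/g_0$ is within a factor $3^\beta$ of $(x/|j-x|)^\beta$. Moreover,

$$\frac1{2\gamma}\le\sum_{j\ne0}\frac{g_j}{g_0}\le\frac1\gamma.$$

The term $j=1$ keeps $x$ away from $1$. For $x\le1/2$ the sum is at most $Cx^\beta$, which keeps $x$ away from $0$. Hence $x\in[x_0,1-x_0]$ for a constant $x_0>0$. It follows that $g_0\le CL^\beta$, and (13) and (14) give $\varepsilon\ge\varepsilon_0:=L^{1-\beta}/(CT)$. Set $\xi=\delta_1\varepsilon_0$.

On $[x_0,1-x_0]$, the derivatives of $\varepsilon$ and $uv/g_0$ are polynomially bounded in $L$. An offset satisfying (14) can therefore be found on a grid of polynomial size.

Define probabilities $\zeta_j=g_j/\sum_{l\ne0}g_l$ for $j\ne0$. The preceding bounds give $\zeta_j\le C|j|^{-\beta}$ and $\zeta_1\ge1/C$. For $j\ge1$,

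$$\sin\frac{\pi(j+x)}L-\sin\frac{\pi(j-x)}L=2\cos\frac{\pi j}L\,\sin\frac{\pi x}L\ge0,$$

so $\zeta_j\ge\zeta_{-j}$. For $j=1$, this difference is at least $\pi x/(3L)$, and hence $\zeta_1\ge(1+x_0/3)\zeta_{-1}$. Therefore

$$\sum_jj\zeta_j\ge\zeta_1-\zeta_{-1}\ge1/C. \tag{16}$$

*The response is nearly uniform.* Let $\gamma'\in(1\pm\xi)\gamma$, and define $\varepsilon'$ by $1-\varepsilon'=(\gamma'/\gamma)(1-\varepsilon)$. Then $\varepsilon'\in(1\pm\delta_1)\varepsilon$. Let $\boldsymbol\Pi$ be the circulant stochastic matrix with entries $\Pi_{k,k+j}=\zeta_j$ and zero diagonal. If $\mathbf y$ lists the noise plus external interference at the ring receivers, the SINR constraints are

$$\mathbf p\ge(\gamma'/g_0)\mathbf y+(1-\varepsilon')\boldsymbol\Pi\mathbf p.$$

Their least solution is $\mathbf W\mathbf y$, where $\mathbf W=(\gamma'/g_0)(\mathbf I-(1-\varepsilon')\boldsymbol\Pi)^{-1}$.

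The eigenvalues of $\boldsymbol\Pi$ are $\chi(\theta)=\sum_j\zeta_je^{\mathrm ij\theta}$ for $\theta=2\pi l/L$, $|l|\le(L-1)/2$. Put $\sigma=\min\{1,(\beta-2)/2\}$. We have $|\sin t-t|\le2|t|^{1+\sigma}$ for all real $t$, and $\sum_j|j|^{1+\sigma}\zeta_j\le C$. By (16), there is a constant $\theta_0>0$ such that

$$|\operatorname{Im}\chi(\theta)|\ge|\theta|/C\qquad\text{for }|\theta|\le\theta_0.$$

For $\theta_0\le|\theta|\le\pi$, we have $1-\operatorname{Re}\chi(\theta)\ge\zeta_1(1-\cos\theta_0)$. Since $\varepsilon'\le1/2$, the two cases give $|1-(1-\varepsilon')\chi(\theta)|\ge|\theta|/C$ on $[-\pi,\pi]$.

By Fourier inversion, each entry of $(\mathbf I-(1-\varepsilon')\boldsymbol\Pi)^{-1}$ has the form

$$\frac1L\sum_\theta\frac{e^{\mathrm ij\theta}}{1-(1-\varepsilon')\chi(\theta)}.$$

The term $\theta=0$ equals $1/(\varepsilon'L)$, and the other terms total at most $C\ln L$ in absolute value. By (15), we can choose $C_0$ so that $C\varepsilon'L\ln L\le\delta_1$. Combining this with (14), and using $(1+\delta_1)^3/(1-\delta_1)\le1+\delta$ and $(1-\delta_1)^3/(1+\delta_1)\ge1-\delta$, we obtain

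$$W_{kl}\in(1\pm\delta)\frac T{uv}\qquad\text{for all }k,l. \tag{17}$$

*Conclusion.* Let $\mathbf y^0$ be the interference at the ring receivers caused by the ports, so that $\mathbf e^T\mathbf y^0=vP$. If the ring is supported, then by (17) every ring power is at least $(1-\delta)TP/u$. This proves (a).

For (b), use the powers $\mathbf W(\mathbf y^0+Y\mathbf e)$. By (13) and (17), each is at most $(1+\delta)T(P+\kappa Y)/u$. Multiplying by $u$ bounds the interference at a port, and multiplying by $L\le\kappa u$ bounds the total power. ∎

## Appendix B: Proof of Theorem 1

*Parameters.* Set

$$\delta=\frac1{10M},\qquad N=10M^2,\qquad\Lambda=\frac{4M^4}\delta,\qquad B=2NM^2.$$

There are at most $B$ bridges. Choose an integer $\eta=M^{O(1)}$ with

$$\eta\ge M(4B)^\beta/\gamma,\qquad\eta\ge2(M+1)B^\beta/\delta. \tag{18}$$

A bridge with nominal power $\bar p$ has nominal length $\ell=(\bar p/(\gamma\eta))^{1/\beta}\le1/(4B)$. Let $\ell_{\min}$ be the least nominal length, and put

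$$s=\frac{\delta\ell_{\min}}{100\beta M},\qquad Y=\eta+(M+1)s^{-\beta}.$$

Choose $\lambda\le s/2$, with $1/\lambda=M^{O(1)}$, such that $\kappa=16^\beta\lambda^{\beta-1}$ satisfies

$$2\Lambda\kappa Y\le\delta,\qquad16M\kappa\Lambda\eta\le\delta s^\beta. \tag{19}$$

Apply Lemma 1 with $T=\Lambda\eta$ and the radii $1+3is$ for $i=1,\dots,2n$. Both $L$ and $1/\xi$ are $M^{O(1)}$. Each ring is at distance at least $s$ from the other rings and their ports.

*Placement of the bridges.* Give each bridge its own $B$-th root of unity. Place one endpoint there and the other on the unit circle at distance $\ell$. Then move each endpoint to the nearest port of its designated ring.

Each endpoint moves by at most $\pi/L+6Ms+s\le8Ms$, so the length changes by a relative amount at most $\delta/(6\beta)$. Distinct bridges remain at distance at least $1/B$ from one another. For every $\gamma'\in(1\pm\xi)\gamma$, the actual length $\ell'$ satisfies

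$$\gamma'\eta(\ell')^\beta\in(1\pm\delta)\bar p. \tag{20}$$

We first prove (a) and (b) for every such target $\gamma'$, and then round the coordinates.

*Proof of (a).* Extend $\mathbf q$ by zero outside $\mathcal S$. Give main link $k$ the power $q_k$, and give each relay for $(k,j)$ the power

$$(1+\delta)^2\bar p_{kj}(\Lambda q_j+2).$$

The relay powers total at most $4M^4/\Lambda=\delta$, so every ring has port power $P\le1$. Give the rings the powers of Lemma 1(b). By (19), these total at most $8M\kappa\Lambda\eta\le\delta s^\beta/2$.

The auxiliary links thus use total power at most $2\delta\le1/M$, and the whole network uses at most $M+1$. The bound $Y$ therefore holds at every ring receiver, and all rings are supported.

Now consider a bridge whose receiver is at a ring with port power $P$. That ring causes interference at most $(1+\delta)\Lambda\eta P+\delta\eta$ there. The other rings cause at most $\delta/2$. By (18), the other bridges cause at most $(M+1)B^\beta\le\delta\eta/2$. By (20), the bridge is supported if its power is at least

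$$(1+\delta)\,\bar p\,\big(1+2\delta+(1+\delta)\Lambda P\big). \tag{21}$$

For a relay for $(k,j)$ we have $P=q_j$, and its power suffices. For a main link $k\in\mathcal S$,

$$\Lambda P=(1+\delta)^2\sum_j\frac{f_{kj}}{c_k}\Big(q_j+\frac2\Lambda\Big)\le(1+\delta)^2\Big(\frac{(\mathbf F\mathbf q)_k}{c_k}+\delta\Big).$$

Hence (21) is at most $(1+\delta)^5(c_k+(\mathbf F\mathbf q)_k)$. This is at most $q_k$ by (3), since $(1+\delta)^5\le1+1/M$.

*Proof of (b).* Let $\mathcal S$ consist of those $k$ for which $\mathcal Z$ contains neither main link $k$ nor any link of its two rings. Then $|\mathcal N\setminus\mathcal S|\le|\mathcal Z|$.

Let $j,k\in\mathcal S$ with $f_{kj}>0$. By Lemma 1(a) and (20), each supported relay for $(k,j)$ has power at least $(1-\delta)^2\bar p_{kj}\Lambda p_j$. At least $N-M=(1-\delta)N$ of these relays are supported. The input ring of $k$ therefore has port power

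$$P\ge\frac{(1-\delta)^3}{c_k\Lambda}\sum_{j\in\mathcal S}f_{kj}p_j.$$

Applying Lemma 1(a) and (20) again gives

$$p_k\ge(1-\delta)c_k\big(1+(1-\delta)\Lambda P\big)\ge(1-\delta)^5\Big(c_k+\sum_{j\in\mathcal S}f_{kj}p_j\Big),$$

which implies (4).

*Rounding.* All nodes lie in a disc of radius $3$, and all transmitter–receiver distances are at least $M^{-O(1)}$. We can thus round the coordinates to $O(\log M)$ bits while changing each gain by a factor in $1\pm\xi/3$. Every SINR then changes by a factor between $1/(1+\xi)$ and $1+\xi$. For the rounded network with target $\gamma$, part (a) follows from the case $\gamma'=(1+\xi)\gamma$, and part (b) from the case $\gamma'=(1-\xi)\gamma$. ∎

## Appendix C: Proof of Lemma 2

Rescaling the distances between real nodes leaves $G(x,\star)$ and $G(\star,y)$ unchanged and multiplies all $h_{ij}$ by a common factor. We may therefore assume that

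$$\max\{d(t_j,r_{i'}),\ d(t_{j'},r_{i'}),\ d(t_{j'},r_i)\}=1. \tag{22}$$

The four nodes in (22) lie within distance $2$ of $o=r_{i'}$. Below, $x\in\{t_j,t_{j'},\star\}$ and $y\in\{r_i,r_{i'},\star\}$, not both $\star$.

*A rank-one splitting.* Put $\psi(u)=1+d(o,u)$ for real nodes, $\psi(\star)=1$, and $\phi=\psi^{-\beta}$. Since $d(u,v)\le\psi(u)\psi(v)$, the kernel

$$g'(u,v)=g(u,v)-\phi(u)\phi(v)$$

is nonnegative. Define $G'$ by (7) with $g'$ in place of $g$ and the same $a_k$. For $k\in\mathcal P$, set

$$\mu(x)=1,\quad\mu(t_k)=G'(x,r_k)a_k,\qquad\nu(y)=1,\quad\nu(r_k)=a_kG'(t_k,y).$$

Let $\Phi(x)=\sum_u\mu(u)\phi(u)$ and $\Psi(y)=\sum_v\nu(v)\phi(v)$. Here $u$ ranges over $x$ and the primary transmitters, and $v$ ranges over $y$ and the primary receivers.

Expand every factor $g$ in (7) as $g'+\phi\phi$. The terms with no factor $\phi\phi$ sum to $G'(x,y)$. Cutting each remaining term at its first and last factor $\phi\phi$ gives

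$$G(x,y)=G'(x,y)+Z\,\Phi(x)\Psi(y), \tag{23}$$

where

$$Z=1+\sum_{l\ge1}\ \sum_{k_1,\dots,k_l\in\mathcal P}\phi(r_{k_1})\,a_{k_1}\,g(t_{k_1},r_{k_2})\cdots a_{k_l}\,\phi(t_{k_l})$$

is finite and independent of $x$ and $y$. We claim that

$$G'(x,y)\le D\,\Phi(x)\Psi(y)\qquad\text{whenever }d(x,y)=1. \tag{24}$$

This includes the cases $x=\star$ and $y=\star$.

*A cut bound.* Let $u_0\in\{x,y\}$ be a real node, and put $f(u)=\min\{1,d(u_0,u)\}$. Then $\{f(x),f(y)\}=\{0,1\}$. If $f(u)\ne f(v)$, one of the two nodes, say $u$, is real and within distance $1$ of $u_0$. Thus $\psi(u)\le4$ and $\psi(v)\le4+d(u,v)$, which gives

$$|f(u)-f(v)|\le\min\{1,d(u,v)\}\le\frac{20\,d(u,v)}{\psi(u)\psi(v)}. \tag{25}$$

Fix $\theta\in(0,1)$ different from the values of $f$ at $x$, $y$, and the primary nodes. Call a pair $(u,v)$ *separated* if $\theta$ lies between $f(u)$ and $f(v)$. For such a pair,

$$|f(u)-f(v)|\ge2\sqrt{|f(u)-\theta|\,|f(v)-\theta|}.$$

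By (25) and $10^\beta\le100$, we obtain

$$g(u,v)\le100\,\frac{\phi(u)}{|f(u)-\theta|^{\beta/2}}\cdot\frac{\phi(v)}{|f(v)-\theta|^{\beta/2}}. \tag{26}$$

Each term of $G'(x,y)$ is the weight of a walk $x,r_{k_1},t_{k_1},\dots,t_{k_l},y$, and some consecutive pair in this walk is separated. We bound $G'(x,y)$ by summing over walks with one such step marked. The walks with a marked step from $u$ to $v$ through $g'$ have total weight $\mu(u)g'(u,v)\nu(v)$. The walks with a marked step from $r_k$ to $t_k$ have total weight

$$\mu(t_k)\nu(r_k)/a_k=(1+1/\gamma)\,\mu(t_k)\,g(t_k,r_k)\,\nu(r_k).$$

Summing over separated pairs, and using $g'\le g$ and (26), gives

$$G'(x,y)\le100(2+1/\gamma)\,U(\theta)V(\theta), \tag{27}$$

where

$$U(\theta)=\sum_u\frac{\mu(u)\phi(u)}{|f(u)-\theta|^{\beta/2}},\qquad V(\theta)=\sum_v\frac{\nu(v)\phi(v)}{|f(v)-\theta|^{\beta/2}}.$$

*Averaging over the cut.* These sums involve at most $2m+2$ values of $f$. Let $\Theta$ be the set of $\theta\in(0,1)$ at distance at least $1/(8m+8)$ from all of them. Its measure is at least $1/2$. For each such value $f(u)$, the assumption $\beta\le2$ gives

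$$\int_\Theta|f(u)-\theta|^{-\beta/2}\,d\theta\le2\ln(8m+8).$$

For $\beta<2$, the integral is also at most $4/(2-\beta)$. The means of $U$ and $V$ over $\Theta$ are therefore at most $J\Phi(x)$ and $J\Psi(y)$. Taking square roots in (27), averaging over $\Theta$, and applying the Cauchy–Schwarz inequality proves (24).

*Conclusion.* By (23) and (24), we always have $G(x,y)\ge Z\Phi(x)\Psi(y)$, and $G(x,y)\le(1+D)Z\Phi(x)\Psi(y)$ when $d(x,y)=1$. Put $H=1/(Z\Phi(\star)\Psi(\star))$. Substitution in (9) gives $h_{ij}\ge H/(1+D)^2$. For a pair attaining the maximum in (22), the same substitution bounds the corresponding entry of $h$ above by $(1+D)H$. These two bounds give (12). ∎

## Appendix D: Proof of Theorem 3

The operation count follows from the matrix inversion and products needed for (7).

*Feasibility.* This part follows [7], with (12) replacing the triangle inequality. All indices belong to the output $\mathcal S$. If $i<j$ and $i<k$, then $b_ih_{ji}\le\tau\le b_ih_{ii}$ by Step 2 and (11). Hence (12) gives $h_{jk}\ge Q^{-1}\min\{h_{ji},h_{ik}\}$, and so

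$$\sum_{i<\min\{j,k\}}b_ih_{ji}h_{ik}\le Qh_{jk}\sum_{i<\min\{j,k\}}b_i(h_{ji}+h_{ik})\le2Q\tau h_{jk}.$$

Let $U_j=1+\sum_{k>j}h_{jk}z_k$ and $V_j=\sum_{i<j}h_{ji}z_i$, so that $z_j=2b_jU_j$. Expanding each $z_i$ in $V_j$ gives

$$\begin{aligned}V_j&=2\sum_{i<j}b_ih_{ji}+2z_j\sum_{i<j}b_ih_{ji}h_{ij}+2\sum_{k\ne j}z_k\sum_{i<\min\{j,k\}}b_ih_{ji}h_{ik}\\&\le2\tau+4\tau U_j+4Q\tau(U_j+V_j)\ \le\ \tfrac12(U_j+V_j).\end{aligned}$$

Thus $V_j\le U_j$ and $z_j\ge b_j(U_j+V_j)$, which is (10).

*An exchange inequality.* For distinct secondary links $j,k$, put $\sigma_{jk}=(b_jb_kh_{jk}h_{kj})^{1/2}$. We claim that if $i<\min\{j,k\}$, and either $h_{ik}\ge h_{ij}\ge h_{ji}$ or $h_{ki}\ge h_{ji}\ge h_{ij}$, then

$$\min\{\gamma_0,w_{ij}\}\le3Q\sigma_{jk}. \tag{28}$$

Transposing $h$ preserves (11), (12), $w$, and $\sigma$, so it suffices to treat the first case. Put $x=\min\{\gamma_0,b_ih_{ij}\}$. By (12),

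$$Qh_{kj}\ge\min\{h_{ij},h_{ik},h_{kk}\},\qquad Qh_{jk}\ge\min\{h_{ik},h_{ij},h_{jj}\}.$$

Since $b_j,b_k\ge b_i$, inequality (11) gives $Qb_kh_{kj}\ge x$ and $Qb_jh_{jk}\ge x$. Hence $Q\sigma_{jk}\ge x$.

If $Q\sigma_{jk}\ge\gamma_0$, then (28) holds. Otherwise $x=b_ih_{ij}<\gamma_0$, so $h_{ji}\le h_{ij}\le h_{ii}$. A further application of (12) gives

$$Qh_{jk}\ge\min\{h_{ik},h_{ii},h_{ji}\}=h_{ji}.$$

It follows that $Q^2\sigma_{jk}^2\ge b_ib_jh_{ij}h_{ji}$. Since $Q\sigma_{jk}<1$, we conclude that $w_{ij}\le2Q\sigma_{jk}+Q^2\sigma_{jk}^2\le3Q\sigma_{jk}$.

*Counting.* Let $\mathcal O$ be an optimal set, with a solution $\mathbf z^*$ of (10). Divide the $j$-th constraint by $z_j^*$, sum over $j\in\mathcal O$, and apply the arithmetic–geometric mean inequality to the terms $(j,k)$ and $(k,j)$. This gives

$$\sum_{j\in\mathcal O}\ \sum_{k\in\mathcal O\setminus\{j\}}\sigma_{jk}\le|\mathcal O|. \tag{29}$$

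Let $m_0=\lceil6Q/\tau\rceil$, and process the links $i\in\mathcal S$ in turn. Among the unmarked links $k>i$ of $\mathcal O\setminus\mathcal S$, mark the $m_0$ with largest $h_{ik}$, and then $m_0$ further links with largest $h_{ki}$. If too few remain, mark them all. Let $\mathcal O'$ consist of the links of $\mathcal O\setminus\mathcal S$ that are never marked.

Fix $j\in\mathcal O'$. Each $i\in\mathcal S$ with $i<j$ marked $m_0$ links $k$ that satisfy the hypothesis of (28), and different links $i$ marked disjoint sets. Since Step 2 rejected $j$ and $\tau\le\gamma_0$,

$$\tau\le\sum_{i\in\mathcal S,\ i<j}\min\{\gamma_0,w_{ij}\}\le\frac{3Q}{m_0}\sum_{k\in\mathcal O\setminus\{j\}}\sigma_{jk}.$$

Summing over $j\in\mathcal O'$ and using (29) gives $|\mathcal O'|\le|\mathcal O|/2$. As $|\mathcal O|\le(2m_0+1)|\mathcal S|+|\mathcal O'|$, we obtain $|\mathcal O|\le(4m_0+2)|\mathcal S|$. Finally, $m_0=O(Q^2)=O(J^{12})$ for fixed $\gamma$. ∎
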